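\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\reach}{\mathsf{Reach}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\early}{\mathit{early}}
\newcommand{\larger}{\mathit{larger}}
\newcommand{\rd}[2]{[#1\,{=}\,#2]}
\newcommand{\wrt}[2]{[#1\,{:=}\,#2]}
\newcommand{\dn}{{\downarrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Reachability Analysis of Anonymous Automata\\
with Shared Objects on Graphs: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concurrent automata that walk on a graph and communicate through memory at its
nodes model computations over unbounded linked or fork-join structures.
We study reachability for an arbitrary number of identical finite-state machines,
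without a leader, on the graphs generated by a hyperedge-replacement grammar.
Each node carries finitely many read/write registers and finitely many shared
objects of a fixed \emph{type}. A type is any non-empty prefix-closed language
over a finite alphabet of operations. It need not be finite-state, or even computable.
We prove a dichotomy over all types. A \emph{quorum test} checks that a fixed
fraction of the machines that reached some point of a program have gone past it.
If the type has no quorum test, then reachability is EXPTIME-complete, with no bound
on the number of machines, of reversals, or of nodes with memory.
Otherwise it is undecidable, already for machines that make one reversal on a
regular set of paths. For example, stacks without an emptiness test fall on the
first side and FIFO queues on the second. It follows that the copycat property,
a standard sufficient condition for decidability, is also necessary in this model.
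For finite-state types the criterion can be checked in polynomial space, and the
undecidable cases remain undecidable without any reversal, on context-free sets of paths.
\end{abstract}

\section{Introduction}

In automata-theoretic verification, a family of systems is described by a language
of structures together with machines that operate on these structures.
Dimitrova and Majumdar~\cite{DM} carried this approach from strings and trees to
series-parallel graphs. In their model a graph grammar generates the structures, and
finite-state machines walk along the edges in both directions and communicate through
atomic registers at the nodes. They proved that reachability is decidable once three
quantities are bounded: the number of machines, the number of reversals of each
machine, and the number of registers in the graph. Among the questions they left open
are the treatment of an arbitrary number of machines and of other context-free
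graph families.

The programs that motivate such models create both threads and memory in proportion
to their input, so one would like to remove all three bounds. What then remains to be
chosen is the synchronization primitive at the nodes. Parameterized verification has
examined primitives one at a time, and a pattern has emerged~\cite{Esparza}.
Locks and atomic updates let identical processes elect a leader, and they make
verification hard. Registers with separate read and write operations have the
\emph{copycat property}: any step can be imitated by arbitrarily many further
processes, so that processes need not be counted~\cite{EGM,BMSW}. This leaves a basic
question. Is the copycat property the only reason for decidability, or is there a
stronger primitive that can be handled by other means, for instance by bounding reversals?

In this paper, we answer the question for all primitives with finitely many operations.
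We describe a shared object by the language of its legal sequences of operations,
which we call its type. Each node of a graph carries finitely many objects of the
type and, as in Herlihy's classification of shared objects~\cite{Herlihy}, finitely
many read/write registers. An arbitrary number of copies of one finite-state machine
start at the source of the graph in the same state. Given the machine and a
hyperedge-replacement grammar, we ask whether a final configuration can be reached on
some generated graph.

We show that this problem is either EXPTIME-complete or undecidable, whatever the
type. It is decidable exactly when the type has the copycat property, and this happens
exactly when the type cannot implement a \emph{quorum test}, a program whose
completion certifies that a fixed fraction of the machines that reached one of its
points have gone past that point. In the decidable case no bound of any kind is
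needed. In the undecidable case a single reversal on a path suffices. Hence, with
arbitrarily many machines and memory at every node, a reversal bound $r\geq 1$ never
turns an undecidable problem into a decidable one.

The decidable side includes infinite-state objects, such as semaphores initialized to
zero, lossy queues, and stacks without an emptiness test. The undecidable side includes
FIFO queues and counters with a zero test, although neither can elect a leader among
identical machines. So leader election is not the dividing line in general. We show
that a bounded form of election is the dividing line for finite-state types, where it
can be detected in polynomial space and causes undecidability even without reversals.

The proof rests on three observations.
First, if there is no quorum test, then every execution can be rebuilt, from its last
step to its first, so that each step is taken by more machines than all later steps
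together. This yields the copycat property.
Second, under the copycat property only the first use of each transition at each node
matters, and by Higman's lemma the possible orders of first uses are described by a
finite automaton, for every type. This yields the algorithm.
Third, any quorum test suffices to simulate unbounded computation. This is the main
step, because a quorum test compares numbers of machines only up to a constant factor,
and the resulting errors accumulate. We make the errors harmless by letting consecutive
steps of the simulation use geometrically growing portions of the path.

\paragraph{Other Related Work}
Parameterized verification of identical processes goes back to German and
Sistla~\cite{GS}. Systems with a leader and arbitrarily many contributors sharing a
read/write register were studied in~\cite{Hague,EGM}. La Torre, Muscholl and
Walukiewicz~\cite{LMW} use downward closures to extend their decidability to a wide
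class of processes. These works fix the memory and vary the processes, whereas we vary
the memory and have no leader. Esparza~\cite{Esparza} compares four communication
mechanisms and singles out the ability to produce a leader as a source of hardness.
Recent work treats particular infinite-state memories, namely shared counters~\cite{RS}
and registers over an infinite data domain~\cite{AANNS}.

The closest decidability result is due to Bertrand, Markey, Sankur and
Waldburger~\cite{BMSW}. They prove PSPACE-completeness for arbitrarily many processes
that move forward along a line of read/write registers and can read a bounded distance
behind them. Our witnesses extend their first-write orders to two-way machines, to
graph grammars and to other objects. Subword orders that preserve first occurrences
were used for parameterized systems by Muscholl, Seidl and Walukiewicz~\cite{MSW}.
For stationary processes, decidable fragments are known for pebble-passing systems over
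graph grammars~\cite{BISV} and for restricted tree networks~\cite{DMS}. Our
undecidability proof without reversals is a reduction from a theorem of Schmitz and
Zetzsche~\cite{SZ}. We know of no earlier classification over all shared objects, and of
no earlier converse to the copycat argument.

\section{Graph-grammar Transition Systems with Shared Objects}

\subsection{Graph grammars}

Fix a finite alphabet $\Sigma$. A \emph{graph} $G=(N,E,n_b,n_e)$ has a finite set $N$ of
nodes, a set $E$ of directed edges labeled by $\Sigma$, a source $n_b$ and a sink $n_e$.

A \emph{hyperedge-replacement grammar} (HR grammar)~\cite{DKH,CE} has finitely many
variables, each with an arity, and finitely many rules $X\to H$. The right-hand side $H$
consists of finitely many nodes, $\Sigma$-labeled edges, and hyperedges. Each hyperedge
is labeled by a variable and is attached to a tuple of distinct nodes whose length is the
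arity of that variable. A tuple of distinct nodes of $H$, of length the arity of $X$, is
declared \emph{external}, and the other nodes are \emph{internal}. A graph is derived
from $X$ by choosing a rule $X\to H$ and replacing each hyperedge by a graph derived from
its label, fusing external nodes with attachment nodes. The start variable has arity
two, and its external nodes are the source and the sink.

The \emph{series-parallel grammars} of~\cite{DM} are the special case in which all
variables have arity two and each right-hand side is a single edge, or the series or
parallel composition of two hyperedges. We identify a non-empty word with the directed
path that it labels. Every context-free set of paths is then generated by a
series-parallel grammar.

\subsection{Shared objects}

\begin{definition}[Type]
A \emph{type} is a non-empty prefix-closed language $L\subseteq A^*$ over a finite
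alphabet $A$. It is \emph{finite-state} if it is regular.
\end{definition}

A letter stands for an atomic operation together with its response, and $L$ contains the
sequences that an object allows from its initial state. Operations may block and may be
non-deterministic. Finitely many types can be combined into one by interleaving them over
disjoint alphabets. The type $\Reg$ of \emph{registers} is that of a Boolean variable with
initial value $0$ and separate read and write operations.

Fix a type $L$. A \emph{memory} is a finite set of \emph{cells}, where each cell $c$ has a
type $L_c\in\{L,\Reg\}$. An \emph{action} is a cell paired with a letter of its type.
A word of actions is \emph{legal} if, for each cell $c$, the letters performed on $c$ form
a word in $L_c$. For a register $f$ we write $\rd{f}{b}$ for reading the value $b$ and
$\wrt{f}{b}$ for writing it. When no memory is specified, a legal word may use any memory.

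\subsection{Machines and runs}

A \emph{machine} $\mc M=(Q,q^0,\Sigma,C,\delta)$ consists of a finite set of states $Q$,
an initial state $q^0$, the edge alphabet, a memory $C$ and a finite set of transitions.
An \emph{action transition} is a triple $(q,a,q')$, where $a$ is an action of $C$.
A \emph{move transition} is a triple $(q,(\sigma,d),q')$ with $\sigma\in\Sigma$ and
$d\in\{1,-1\}$.

Every node of a graph $G$ carries its own copy of $C$. A \emph{place} is a pair
$(n,q)\in N\times Q$, and $(n_b,q^0)$ is the \emph{initial place}. A \emph{step} is an
instance of a transition in $G$, and leads from a source place to a target place. An
action step leads from $(n,q)$ to $(n,q')$ and performs $a$ at $n$. A move step leads from
$(n,q)$ to $(n',q')$ along a $\sigma$-labeled edge, which it traverses forward if $d=1$ and
backward if $d=-1$. A sequence of steps is \emph{legal} if the actions that it performs at
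each node form a legal word.

\begin{definition}[Run]
A \emph{run} of $m$ copies of $\mc M$ on $G$ is a finite legal sequence of steps, each
assigned to one of the $m$ machines. All machines start in the initial place. Each step
must start in the current place of its machine, and takes that machine to its target place.
\end{definition}

A machine makes a \emph{reversal} when the direction of a move differs from that of its
previous move. The machines of~\cite{DM} access one atomic Boolean variable per node, once
per move. Here a node may have several cells, and a machine may perform several actions
before moving on.

\subsection{Configuration properties and verification problem}

We use the configuration properties of~\cite{DM}. Let $\mu(n)$ be the multiset of states of
the machines at node $n$ at the end of a run. For a multiset $S$ of states, the \emph{atom}
$\exists n.\ S\preceq\mu(n)$ holds if some $\mu(n)$ contains $S$. A \emph{configuration
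property} $F$ is a positive Boolean combination of atoms. A run \emph{reaches} $F$ if $F$
holds at its end.

The \emph{verification problem} $\reach(L)$ takes as input a machine $\mc M$, an HR grammar
and a property $F$. It asks whether, for some generated graph $G$ and some $m$, a run of
$m$ copies of $\mc M$ on $G$ reaches $F$. For a fixed $r\geq 0$, the problem $\reach_r(L)$
allows only runs in which each machine makes at most $r$ reversals.

\subsection{Quorum tests and the main result}

Let $w$ be a non-empty legal word. A \emph{crowd history} of $w$ is a legal word, given as
an interleaving of finitely many prefixes of $w$, at least one of which is $w$ itself. We
call these prefixes \emph{copies}, and a copy equal to $w$ is \emph{complete}. Thus many
machines run the program $w$ on the same memory, and at least one of them finishes.

Suppose that $w=uv$ with $u$ and $v$ non-empty. For a crowd history $H$ of $uv$, let $x(H)$
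be the number of copies that finish $u$ before any copy begins $v$, and let $y(H)\geq 1$ be
the number of copies that begin $v$.

\begin{definition}[Quorum test, election]
A \emph{quorum test} for $L$ is a pair $(u,v)$ of non-empty words such that $uv$ is legal
and, for some integer $\theta\geq 1$,
\[
 x(H)\leq\theta\cdot y(H)\qquad\text{for every crowd history $H$ of $uv$.}
\]
An \emph{election} for $L$ is a non-empty legal word whose crowd histories have a bounded
number of complete copies.
\end{definition}

If $w$ is an election and $f$ is a fresh register, then $(w,\rd{f}{0})$ is a quorum test.

\begin{example}\label{ex:tests}
A successful test-and-set is an election. So are the acquisition of a lock, and the
operation of~\cite{DM} that atomically reads $0$ and writes $1$.

A counter with a zero test has the quorum test
$(\mathsf{inc},\ \mathsf{dec}\cdot\mathsf{zero})$, because the first $x(H)$ increments must
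be undone before a zero test succeeds. A FIFO queue over $\{a,b\}$, even without an
emptiness test, has the quorum test
$(\mathsf{enq}_a,\ \mathsf{enq}_b\cdot\mathsf{deq}_a\cdot\mathsf{deq}_b)$, because $x(H)$
letters $a$ are ahead of the first $b$. Neither type has an election: repeating every
action of a legal word the same number of times gives a legal word.
\end{example}

To define the copycat property, we allow machines to duplicate themselves. A \emph{cloning
run} is a finite legal sequence of steps in which the source of each step is the initial
place or the target of an earlier step. It \emph{visits} the initial place and the targets
of its steps.

\begin{definition}[Copycat property]
A type has the \emph{copycat property} if for every cloning run of a machine on a graph, and
every $D\geq 1$, there is a run of copies of that machine on that graph which ends with at
least $D$ machines in every place visited by the cloning run.
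\end{definition}

We can now state the dichotomy.

\begin{theorem}\label{thm:main}
For every type $L$ the following are equivalent:
\begin{enumerate}
\item[(1)] $L$ has no quorum test;
\item[(2)] $L$ has the copycat property;
\item[(3)] $\reach(L)$ is decidable.
\end{enumerate}
If they hold, then $\reach(L)$ and all the problems $\reach_r(L)$ are EXPTIME-complete.
If they fail, then there are a fixed machine that never makes more than one reversal, and a
state of it, whose reachability is undecidable when the input is a regular set of paths.
In particular, $\reach_r(L)$ is then undecidable for every $r\geq 1$.
\end{theorem}

The second theorem concerns finite-state types and the remaining case $r=0$.

\begin{theorem}\label{thm:zero}
\leavevmode
\begin{enumerate}
\item[(a)] If $L$ has an election, then $\reach_0(L)$ is undecidable on context-free sets of paths.
\item[(b)] A finite-state type has a quorum test iff it has an election. Given an NFA for
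the type, this can be decided in polynomial space.
\item[(c)] There is a type $L$ with a quorum test for which $\reach_0(L)$ is decidable on
series-parallel grammars. Thus the reversal in Theorem~\ref{thm:main} cannot be removed in general.
\end{enumerate}
\end{theorem}

\noindent\textit{Remark.}
In Theorem~\ref{thm:main} the type is fixed. The algorithm uses a finite automaton that
depends on $L$, and the reduction uses a quorum test and its constant $\theta$. We do not
claim that these finite data can be computed from a description of an arbitrary type.

\section{Properties of Runs without Quorum Tests}\label{sec:runs}

In this section we prove that (1) implies (2) in Theorem~\ref{thm:main}.

Let $w=a_1\ldots a_p$ be a non-empty legal word. For $\pi\in\{1,\ldots,p\}^*$, let $w(\pi)$
be obtained from $\pi$ by replacing each letter $i$ with $a_i$. An occurrence of $i$ in $\pi$
is \emph{early} if no larger letter precedes it. Let $\early_i(\pi)$ be the number of early
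occurrences of $i$, and let $\larger_i(\pi)$ be the number of occurrences of letters larger
than $i$. We call $\pi$ an \emph{amplification} of $w$ if $w(\pi)$ is legal and
\[
 \early_i(\pi)>\larger_i(\pi)\qquad\text{for all } i\in\{1,\ldots,p\}.
\]

A \emph{barrier} is a word $\rd{f}{0}\wrt{f}{1}$, where the register $f$ is used nowhere else
in the program. In a crowd history, every copy that passes a barrier has reached it before
the first write to $f$, and no copy continues beyond it before that write.

\begin{proposition}\label{prop:amplify}
If $L$ has no quorum test, then every non-empty legal word has an amplification.
\end{proposition}

\begin{proof}
Fix $w=a_1\ldots a_p$. Call $\pi$ \emph{$j$-good} if $w(\pi)$ is legal,
$\early_i(\pi)\geq 1$ for all $i$, and $\early_i(\pi)>\larger_i(\pi)$ for all $i>j$. The word
$1\,2\ldots p$ is $(p-1)$-good, and a $0$-good word is an amplification. It therefore
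suffices to turn a $j$-good word $\pi$, with $1\leq j<p$, into a $(j-1)$-good one.

The first occurrences of letters in $\pi$ appear in increasing order. Cutting before each of
them gives $\pi=\pi_1\ldots\pi_p$, where $\pi_i$ begins with $i$, has no larger letter, and
contains $\early_i(\pi)$ occurrences of $i$. Take barriers $b_{j+1},\ldots,b_{p-1}$ on
distinct fresh registers, and put
\[
 u=w(\pi_1\ldots\pi_j),\qquad
 v=w(\pi_{j+1})\;b_{j+1}\;w(\pi_{j+2})\;\cdots\;b_{p-1}\;w(\pi_p).
\]
Both words are non-empty and $uv$ is legal. Since $(u,v)$ is not a quorum test, $uv$ has a
crowd history $H$ with $x(H)>|\pi|\cdot y(H)$. Erase the barrier actions from $H$, and replace
every other action by the letter of $\pi$ from which it came. The result $\pi'$ is an
interleaving of prefixes of $\pi$, one of which is $\pi$, and $w(\pi')$ is legal.

Every letter occurs in $\pi'$, and every letter larger than $i$ is preceded by an $i$ of the
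same copy. Hence $\early_i(\pi')\geq 1$ for all $i$. This also gives the required inequality
for $i=p$, since $\larger_p(\pi')=0$.

The letters larger than $j$ all come from $v$, and each copy that finishes $u$ contributes a
letter $j$. Therefore
\[
 \early_j(\pi')\ \geq\ x(H)\ >\ |\pi|\cdot y(H)\ \geq\ \larger_j(\pi').
\]
Finally, let $j<i<p$, and let $z\geq 1$ be the number of copies that contribute a letter
larger than $i$. Each of them passes $b_i$. So each of them finishes $\pi_i$ before the first
write of that barrier, while all letters larger than $i$ come after this write. Therefore
\[
 \early_i(\pi')\ \geq\ z\cdot\early_i(\pi)\ >\ z\cdot\larger_i(\pi)\ \geq\ \larger_i(\pi').
\]
Thus $\pi'$ is $(j-1)$-good.
\end{proof}

\begin{proposition}\label{prop:copycat}
If every non-empty legal word has an amplification, then $L$ has the copycat property.
\end{proposition}

\begin{proof}
Let $\tau_1\ldots\tau_p$ be a cloning run and let $D\geq 1$. Regard the cells of all nodes,
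together with a fresh register $f$, as a single memory. Let $a_i$ be the action of $\tau_i$,
or $\rd{f}{0}$ if $\tau_i$ is a move. Take an amplification of the legal word
$a_1\ldots a_p\,\rd{f}{0}^D$ and delete its letters larger than $p$, of which there are at
least $D$. The resulting word $\pi$ satisfies $\early_i(\pi)>\larger_i(\pi)+D$ for all
$i\leq p$. Replacing each letter $i$ of $\pi$ by $\tau_i$ gives a legal sequence of steps. It
remains to assign these steps to machines.

If the source of $\tau_i$ is the initial place, each occurrence of $i$ is executed by a new
machine. Otherwise fix a \emph{parent} $j<i$ such that the target of $\tau_j$ is the source
of $\tau_i$. For each $j$, the letters with parent $j$ have at most $\larger_j(\pi)$
occurrences in total, and all of them come after all early occurrences of $j$. Match them
with distinct early occurrences of $j$, and let each be executed by the machine that executed
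its match. This defines a run. At least $D$ early occurrences of $j$ are left unmatched, and
their machines remain in the target of $\tau_j$. Adding $D$ idle machines populates the
initial place.
\end{proof}

\section{Automata-theoretic Algorithm}\label{sec:algorithm}

In this section we show that the copycat property implies EXPTIME-completeness. We first
replace the type by a regular language. We then replace runs by witnesses, which have a
bounded number of items at each node. Finally, we summarize witnesses along the rules of the grammar.

\subsection{A finite automaton for the type}

For $w,w'\in A^*$, write $w\sqsubseteq w'$ if $w$ is obtained from $w'$ by deleting some
positions, none of which is the first occurrence of its letter. This is a partial order. If
$w=a_1\ldots a_p$ and $A_i=\{a_1,\ldots,a_i\}$, then
\begin{equation}\label{eq:up}
 w\sqsubseteq w'\quad\text{iff}\quad w'\in a_1A_1^*\,a_2A_2^*\cdots a_pA_p^*.
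\end{equation}
Let $L\dn=\{w\mid w\sqsubseteq w'\text{ for some }w'\in L\}$. The following is a standard
application of Higman's lemma~\cite{Higman}; compare~\cite{MSW}.

\begin{proposition}\label{prop:regular}
For every $L\subseteq A^*$, the language $L\dn$ is regular.
\end{proposition}

\begin{proof}
Mark the first occurrence of each letter in a word. By Higman's lemma, every infinite
sequence of words contains a word $w$ and a later word $w'$ that use the same set of letters,
and such that the marked version of $w$ is a scattered subword of the marked version of $w'$.
Such an embedding covers all marked positions of $w'$, so $w\sqsubseteq w'$. Hence
$\sqsubseteq$ is a well-quasi-order. The complement of $L\dn$ is upward closed, and is
therefore a finite union of languages of the form~\eqref{eq:up}.
\end{proof}

\subsection{Witnesses}

An \emph{item} at node $n$ is a place $(n,q)$, or a pair $(n,t)$ where $t$ is an action
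transition. In a sequence of items, a place $(n,q)$ is \emph{justified} if it is preceded by
an item $(n,t)$ such that $t$ enters $q$, or by a place from which a move step leads to $(n,q)$.

\begin{definition}[Witness]
A \emph{witness} on $G$ is a repetition-free sequence of items such that:
\begin{enumerate}
\item[(W1)] each item $(n,t)$ is preceded by $(n,q)$, where $q$ is the state that $t$ leaves;
\item[(W2)] for each node $n$ and cell $c$, the letters of the items $(n,t)$ that act on $c$,
taken in order, form a word in $L_c\dn$;
\item[(W3)] every place in the sequence other than the initial place is justified.
\end{enumerate}
\end{definition}

A sequence of items \emph{satisfies} the atom $\exists n.\ S\preceq\mu(n)$ if, for some node
$n$, it contains $(n,q)$ for all states $q$ that occur in $S$. This extends to positive
Boolean combinations.

\begin{proposition}\label{prop:witness}
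Suppose that $L$ has the copycat property. Then some run on $G$ reaches $F$ iff some witness
on $G$ satisfies $F$.
\end{proposition}

\begin{proof}
Given a run, list the initial place. Then list, for each step in turn, its item $(n,t)$ if it
is an action step, followed by its target place. Keep only the first occurrence of each item.
Conditions (W1) and (W3) are immediate. A deleted item $(n,t)$ has an earlier occurrence that
performs the same letter on the same cell, which gives (W2). Every atom that holds at the end
of the run is satisfied by this witness, and $F$ is positive.

Conversely, take a witness. For each node $n$ and cell $c$, let $a_1\ldots a_p$ be the word in
(W2). By~\eqref{eq:up} there are words $z_i\in\{a_1,\ldots,a_i\}^*$ with
$a_1z_1\ldots a_pz_p\in L_c$. Replace the $i$-th item at $n$ that acts on $c$ by its step,
followed by steps that spell $z_i$, each of which repeats the step of one of the first $i$
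such items. Replace each place that is justified by a move with one such move step, and delete
the other places. The resulting sequence of steps is legal. By (W3), each place of the witness
is initial or is the target of a step at or before its position. Together with (W1), this
shows that the sequence is a cloning run that visits all places of the witness. Now apply the
copycat property, with $D$ at least as large as every multiplicity in $F$.
\end{proof}

\subsection{Summaries and correctness of the algorithm}

\begin{proposition}\label{prop:exptime}
If $L$ has the copycat property, then $\reach(L)$ and all the problems $\reach_r(L)$ are
EXPTIME-complete.
\end{proposition}

\begin{proof}
Consider a graph derived from a variable $X$. A \emph{partial witness} on it is a
repetition-free sequence of items that satisfies (W1) and (W2), and in which all places at
internal nodes are justified. Its \emph{summary} has three components: its subsequence of
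items at external nodes, the set of justified places in that subsequence, and the set of atoms
of $F$ that it satisfies. External nodes are named by their positions in the tuple.

We compute the summaries of all variables as a least fixed point. For a rule $X\to H$ with
hyperedges $h_1,\ldots,h_k$, choose a repetition-free sequence $W_0$ of items at the nodes of
$H$ that satisfies (W1) and (W2). For each $h_i$, choose an already computed summary of its
label whose sequence is the restriction of $W_0$ to the attachment nodes of $h_i$. Mark a place
of $W_0$ if it is justified in $W_0$ using only the $\Sigma$-labeled edges of $H$, or if it is
justified according to one of the chosen summaries. If all places at internal nodes of $H$ are
marked, add a summary for $X$. It consists of the restriction of $W_0$ to the external nodes,
the marked places in this restriction, and the atoms that are satisfied by $W_0$ or are listed
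in a chosen summary.

To see that this is correct, let $G_1,\ldots,G_k$ be the graphs substituted for the hyperedges.
Conditions (W1) and (W2), and the satisfaction of an atom, each concern one node at a time.
Every edge of the composed graph belongs to $H$ or to some $G_i$, and the internal nodes of
$G_i$ meet only edges of $G_i$. So a partial witness on the composed graph restricts to a
sequence $W_0$ as above and to partial witnesses $W_i$ on the $G_i$, and the rule computes its
summary from theirs. Conversely, suppose that $W_0,W_1,\ldots,W_k$ are chosen as in the rule.
Two repetition-free sequences that order their common items in the same way can be merged into
one that contains both as subsequences. Merge $W_1,\ldots,W_k$ into $W_0$ one after the other.
When $W_i$ is added, the common items are exactly its items at the attachment nodes of $h_i$,
and both sequences order them as $W_0$ does. The result restricts to $W_0$ on the nodes of $H$
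and to $W_i$ on $G_i$. It is therefore a partial witness with the computed summary.

By Proposition~\ref{prop:witness}, the answer is positive iff the start variable has a summary
whose atoms make $F$ true and in which all places other than the initial one are justified.
Condition (W2) is tested with the fixed automata for $L\dn$ and $\Reg\dn$ from
Proposition~\ref{prop:regular}. A right-hand side has polynomially many items and hyperedges.
Hence there are at most exponentially many summaries, and at most exponentially many choices
for each rule. So $\reach(L)$ is in EXPTIME.

For $\reach_r(L)$, store the direction of the last move and the number of reversals in the
state. Allow a machine, at any time, to read an unused register and enter a halting state that
records only its original state. Then state $F$ in terms of the halting states.

For the lower bound, it is EXPTIME-hard to decide whether a context-free grammar and finite
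automata $\mc A_1,\ldots,\mc A_k$ have a common word~\cite[proof of Proposition~2.4]{HLMS}.
Append an end marker to the words of the grammar and view them as paths. A machine chooses $i$,
simulates $\mc A_i$ while moving forward, and enters a state $q_i$ on the end marker if
$\mc A_i$ accepts. A common word exists iff $\exists n.\ [q_1,\ldots,q_k]\preceq\mu(n)$ is
reachable. This machine uses no memory and makes no reversal.
\end{proof}

\section{Undecidability with One Reversal}\label{sec:undecidable}

Throughout this section, $(u,v)$ is a quorum test for $L$ with constant $\theta$.

\subsection{Overview of the reduction}

We reduce from Post's correspondence problem~\cite{Post}. A path will encode two interleaved
words, and machines that we call couriers will compare them letter by letter. A courier may
reverse only once, so it carries only one message. Its arrival at a letter of one word enables
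new couriers to leave for the next letter of the other word.

There are two difficulties. First, a quorum test need not bound any number of machines
absolutely. We therefore use further machines, called surveyors, which tie all tests on the
path to one unknown unit, up to a constant factor. Second, this factor allows surplus couriers,
which can wait and interfere with later comparisons. We therefore represent each letter by a
block of nodes, and force the blocks to grow so fast that all old couriers together cannot
serve a new block. The growth is in the number of tests used, and not in the number of machines
per test. This matters because $uv$ is the only execution of the test that is known to be legal.

We use the constants
\[
 \Theta=\theta^3,\qquad K=4\Theta^2,\qquad \Lambda=2\Theta K,
 \qquad\text{so that}\qquad K^2/\Theta=2\Lambda .
\]

\subsection{Polls}

We first let different machines execute the two halves of the test. A \emph{poll} consists of
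a private copy of the cells used by $uv$ and two further registers $f$ and $g$. It offers two
procedures:
\[
 \mathsf{enrol}=u\;\rd{f}{0},\qquad\qquad
 \mathsf{vote}=\wrt{f}{1}\;v\;\wrt{g}{1}.
\]
A machine will call each procedure at most once per poll. Its only other access to the poll
will be the action $\rd{g}{1}$.

In a run, the poll is \emph{carried} at the first write to $g$. Its \emph{members} are the
machines that complete $\mathsf{enrol}$ at any time in the run. The \emph{voters} of a carried
poll are the machines that began $\mathsf{vote}$ before it was carried.

\begin{proposition}\label{prop:poll}
A carried poll with $x$ members and $y$ voters satisfies $x\leq\theta y$.
\end{proposition}

\begin{proof}
We may assume that $y<x$. Consider the actions on the private copy of the cells up to the
moment at which the poll is carried. Every member finishes $u$ before the first write to $f$,
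and hence before any voter begins $v$. Match the voters with distinct members, and regard the
word $u$ of a member, followed by the prefix of $v$ executed by its voter, as one copy of $uv$.
Every other call of $\mathsf{enrol}$ contributes a prefix of $u$. The voter that carries the
poll has finished $v$. We have thus obtained a crowd history $H$ of $uv$ with $x(H)\geq x$ and
$y(H)\leq y$, and so $x\leq\theta y$.
\end{proof}

\subsection{The paths}

Let $(\alpha_1,\beta_1),\ldots,(\alpha_k,\beta_k)$ be pairs of non-empty words over $\{a,b\}$.
Consider words over $\{a,b\}\times\{1,2\}$, and call the second component of a letter its
\emph{track}. Let $\gamma_i$ be $\alpha_i$ written on track~1, followed by $\beta_i$ written on
track~2. Let $R$ be the regular set of words of even length in $\{\gamma_1,\ldots,\gamma_k\}^+$.
A word is \emph{balanced} if its two tracks spell the same word over $\{a,b\}$. The instance of
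Post's problem has a solution iff $R$ contains a balanced word.

A \emph{layout} of $z\in R$ is a path that consists of the source, one \emph{block} for each
letter of $z$ in order, and the sink. A block $B$ consists of $\ell(B)\geq 1$ nodes called
\emph{sites}, followed by one node called its \emph{gate}. We call $\ell(B)$ the length of $B$.
The first block of track~1 has length $1$, and the first block of track~2 has length $K$. All
other lengths are arbitrary.

Each node has a symbol that says whether it is the source, the sink, a site or a gate. For a
site or gate, the symbol also gives the letter and the track of its block, and says whether the
block is first and whether it is last on that track. Each edge is labeled by the pair of symbols
of its endpoints, so a machine can always know the symbol of its current node. The layouts of
the words in $R$ form an effectively regular set of paths over a fixed alphabet.

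\subsection{The machine}

The memory has enough cells for the following uses. At the source there is one poll, the
\emph{base}. At each site there are polls of four kinds:
\begin{center}
one \emph{size outlet},\quad $K^2$ \emph{size inlets},\quad
$K$ \emph{data outlets},\quad one \emph{data inlet}.
\end{center}
At each gate there is a register. The gate and its block \emph{open} when this register is first
set to $1$. To \emph{wait} for a poll or a gate is to read $1$ from the corresponding register,
which is possible only after the poll is carried or the gate is open.

At the source, each machine non-deterministically chooses one of five roles. It halts when the
role is completed.

\begin{description}
\item[Surveyor.] It enrols in the base. It walks to the sink, enrolling in every inlet and voting
in every outlet on the way. It then walks back to the source and votes in the base.

\item[Size courier.] It walks forward to some site, enrols in its size outlet and waits for that
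outlet. It then walks backward to some site of the preceding block of the same track, and votes
in one of the size inlets there.

\item[Data courier.] It walks forward to some site, enrols in one of its data outlets and waits
for that outlet. It continues to the gate of the same block and waits for the gate. It then
walks, in a single direction of its choice, to some site of the other track, and votes in the
data inlet there. If the courier comes from track~1, this site must have the same letter in
$\{a,b\}$ as the block it comes from.

\item[Opener.] It chooses a track and walks forward. At each site of this track, other than the
site of the first block of track~1, it waits for the data inlet. At each gate of this track it
sets the register to $1$.

\item[Checker.] It waits for the base and then walks to the sink. On the way it waits for every
gate, and for every size inlet outside the last block of each track. At the sink it enters the
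state $q_f$.
\end{description}

This describes a finite-state machine that depends only on $u$, $v$ and $\theta$. In every role
it makes at most one reversal.

\subsection{Correctness of the reduction}

\begin{proposition}\label{prop:complete}
If $z\in R$ is balanced, then $q_f$ is reachable on some layout of $z$.
\end{proposition}

\begin{proof}
Let each track have $p$ letters. Let $B_{2i-1}$ be the $i$-th block of track~1 and $B_{2i}$ the
$i$-th block of track~2, and choose $\ell(B_j)=K^{j-1}$. Schedule the machines as follows.

First, one courier of the appropriate kind enrols in each outlet. Next, a single surveyor
performs its whole tour. This carries the base and all outlets, and gives each inlet one member.
For $j\leq 2p-2$, the block $B_{j+2}$ has $K^{j+1}$ size couriers and $B_j$ has $K^{j+1}$ size
inlets. Send one courier to vote in each of these inlets.

Now use one opener for each track, and proceed through $j=1,\ldots,2p$. The opener of the track
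of $B_j$ passes through $B_j$ and opens it. If $j<2p$, the $K^j$ data couriers of $B_j$ then vote
in the $K^j$ data inlets of $B_{j+1}$, one in each, which lets the next opener pass. The
condition on letters is met because $z$ is balanced. Finally, a checker walks to the sink.

The private cells of each poll see the word $u$ or the word $uv$, and every register read returns
the value written last, or $0$ if there was no write. So this sequence of steps is legal.
\end{proof}

\begin{proposition}\label{prop:sound}
If $q_f$ is reachable on some layout of $z\in R$, then $z$ is balanced.
\end{proposition}

\begin{proof}
Fix a run in which a checker reaches $q_f$. The base is carried. Let $Y\geq 1$ be its number of
voters, and put $U=Y/\theta$. We apply Proposition~\ref{prop:poll} three times.

Each voter of the base is a surveyor that has been to the sink, so it is a member of every inlet.
Hence \emph{every carried inlet has at least $U$ voters}. Next, the base has at most $\theta Y$
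members. Every voter of an outlet is one of them, so a carried outlet has at most
$\theta^2Y=\Theta U$ members. A courier leaves its outlet only if it is a member and the outlet is
carried. Hence \emph{every outlet releases at most $\Theta U$ couriers}. Recall also that each
courier votes at most once.

Suppose that $B'$ is the next block after $B$ on the same track. The checker has seen that all
$K^2\ell(B)$ size inlets of $B$ are carried, and their voters come from the $\ell(B')$ size outlets
of $B'$. So $K^2\ell(B)\,U\leq\ell(B')\,\Theta U$, that is,
\begin{equation}\label{eq:growth}
 \ell(B')\geq 2\Lambda\,\ell(B).
\end{equation}
In particular, lengths at least double along each track. A block $B$ and the earlier blocks of its
track therefore have at most $2\ell(B)$ sites in total. This bounds the supply of couriers:
\begin{enumerate}
\item[(S)] A block $B$ and the earlier blocks of its track together release at most
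$2\ell(B)\cdot K\cdot\Theta U=\Lambda\,\ell(B)\,U$ data couriers.
\end{enumerate}
All blocks open, and by the definition of openers the blocks of each track open in their order on
the path. Say that a block \emph{receives} the voters of its carried data inlets. Except in the first
block of track~1, all data inlets of a block are carried before it opens. Moreover, a data courier
votes only after its own block has opened. This bounds the demand:
\begin{enumerate}
\item[(D)] Every block $B$ other than the first block of track~1 receives at least $\ell(B)\,U$
couriers. All of them come from blocks of the other track that open before $B$.
\end{enumerate}

List the blocks as $B_1,\ldots,B_t$ in the order in which they open, and put $\ell_j=\ell(B_j)$.
By (D), $B_1$ is the first block of track~1. We prove by induction that, for $2\leq j\leq t$,
\begin{equation}\label{eq:claim}
 B_j\text{ receives a courier from }B_{j-1},
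 \qquad\text{and}\qquad \ell_{j-1}\leq\ell_j\leq\Lambda\,\ell_{j-1}.
\end{equation}
By (D), $B_2$ receives a courier from $B_1$. So $B_2$ is the first block of track~2, and the
inequalities read $1\leq K\leq\Lambda$.

Let $j\geq 3$. By induction, $B_1,\ldots,B_{j-1}$ alternate between the tracks. The predecessor of
$B_j$ on its own track is therefore $B_i$ for some $i\in\{j-2,j-1\}$. Suppose that $B_j$ receives no
courier from $B_{j-1}$. For either value of $i$, all couriers that $B_j$ receives then come from
blocks of the other track among $B_1,\ldots,B_{i-1}$. There is at least one such courier, so
$i\geq 2$, and the last of these blocks is $B_{i-1}$. Now (D), (S) and the induction hypothesis give
\[
 \ell_j\ \leq\ \Lambda\,\ell_{i-1}\ \leq\ \Lambda\,\ell_i ,
\]
whereas~\eqref{eq:growth} gives $\ell_j\geq 2\Lambda\,\ell_i$. This is a contradiction.

So $B_j$ receives a courier from $B_{j-1}$. These two blocks are then on different tracks, and
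$i=j-2$. By (D) and (S), $\ell_j\leq\Lambda\,\ell_{j-1}$. By~\eqref{eq:growth} and the induction
hypothesis, $\ell_j\geq 2\Lambda\,\ell_{j-2}\geq\ell_{j-1}$. This proves~\eqref{eq:claim}.

It follows that $B_{2i-1}$ is the $i$-th block of track~1 and $B_{2i}$ is the $i$-th block of
track~2. Since $t=|z|$ is even, the two tracks have equally many blocks. Since $B_{2i}$ receives a
courier from $B_{2i-1}$, these blocks have the same letter. Thus $z$ is balanced.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:amplify} and~\ref{prop:copycat} show that (1) implies (2).
Proposition~\ref{prop:exptime} shows that (2) implies (3), and gives the complexity. If (1) fails,
Propositions~\ref{prop:complete} and~\ref{prop:sound} reduce Post's correspondence problem to the
reachability of $q_f$, for a fixed machine with at most one reversal on a regular set of paths.
In particular, (3) fails.
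\end{proof}

\noindent\textit{Remark.}
If the machine is part of the input, the graph family can be fixed to be the set of all unlabeled
directed paths. Give each node one register for every symbol. At the start, and whenever it enters a
node, a machine guesses a symbol, sets the register of that symbol, and reads $0$ from the registers
of all other symbols. Two guesses of different symbols at one node cannot both succeed, since the
machine that writes later would find the other register set. No machine walks past a node with the
sink symbol, and the checker verifies in its finite control that the symbols it finds spell a layout
of a word in $R$. Both propositions then apply unchanged.

\section{Finite-state Types and Runs without Reversals}\label{sec:zero}

In this section we prove the three parts of Theorem~\ref{thm:zero}, and give examples of types on
the decidable side of Theorem~\ref{thm:main}.

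\subsection{Elections}

Call a word over $\{+,-,\mathsf r\}$ \emph{admissible} if, in each of its maximal factors without
$\mathsf r$, every prefix has at least as many letters $+$ as letters $-$. These are the sequences of
increments, decrements and resets that a non-negative counter can execute from $0$. Schmitz and
Zetzsche~\cite[Theorem~1]{SZ} prove that control-state reachability is undecidable for pushdown
automata with one such counter. If the value of the counter is ignored, the sequences of counter
instructions that lead to a given state form an effectively context-free language. So it is
undecidable whether a context-free language contains an admissible word.

\begin{proof}[Proof of Theorem~\ref{thm:zero}(a)]
Let $w$ be an election, and let $\kappa\geq 1$ be the largest number of complete copies in a crowd
history of $w$. In the words of a given context-free language, replace each letter $-$ by $\kappa$
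copies of it, and append an end marker. View the resulting words as paths, and name each node after
the label of its incoming edge.

The machine has two roles and moves only forward. A \emph{token} walks to a $+$ node and executes $w$
there. It then continues, without crossing an edge labeled $\mathsf r$, to a $-$ node, sets a register
there to $1$ and halts. A \emph{checker} walks along the whole path, reads $1$ from the register of
every $-$ node, and enters $q_f$ on the end marker.

At most $\kappa$ tokens can finish $w$ at a given $+$ node, and with suitably many further tokens that
stop inside $w$, exactly $\kappa$ can. Hence $q_f$ is reachable iff each $-$ node can be assigned to an
earlier $+$ node in the same $\mathsf r$-free factor, with at most $\kappa$ assigned to each $+$ node.
Such an assignment exists iff the original word is admissible.
\end{proof}

\noindent\textit{Remark.}
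For the atomic registers of~\cite{DM}, the election is a single operation, each node needs one
register, and each action can be merged with a following move. All other moves write back the value
that they read. The proof thus applies to exactly the model of~\cite{DM}. In that model, the bounds on
machines and on registers cannot both be removed, even for $r=0$.

\subsection{Pumpable types}

Call $L$ \emph{pumpable} if for every $a_1\ldots a_p\in L$ there are words
$\xi_i,\eta_i,\zeta_i\in\{a_1,\ldots,a_i\}^*$, with $a_i$ occurring in $\eta_i$, such that
\[
 \xi_1\eta_1^{T_1}\zeta_1\ \cdots\ \xi_p\eta_p^{T_p}\zeta_p\in L
 \qquad\text{for all }T_1,\ldots,T_p\geq 1 .
\]
The type $\Reg$ is pumpable, with $\eta_i=a_i$ and with $\xi_i$ and $\zeta_i$ empty.

\begin{proposition}\label{prop:pump}
A pumpable type has no quorum test.
\end{proposition}

\begin{proof}
Let $w=a_1\ldots a_p$ be a non-empty legal word. Apply pumpability to its projection on each cell. For
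each position $i$ this gives a segment $\xi_i\eta_i^{T_i}\zeta_i$ of actions on the cell of $a_i$, all
of which occur among $a_1,\ldots,a_i$. The concatenation of the $p$ segments is legal. In segment $i$,
encode the action $a_i$ by $i$, and every other action by a smaller position at which it occurs in $w$.
In the resulting word $\pi$ we have $\early_i(\pi)\geq T_i$, while $\larger_i(\pi)$ is at most the total
length of the later segments. Choosing $T_p,\ldots,T_1$ large enough, in this order, makes $\pi$ an
amplification. The claim follows from Proposition~\ref{prop:copycat} and Theorem~\ref{thm:main}.
\end{proof}

\begin{example}\label{ex:decidable}
The following types are pumpable, so their verification problem is EXPTIME-complete.
\begin{itemize}
\item Types closed under repeating any one occurrence of a letter. Take $\eta_i=a_i$. Examples are
read/write registers, max-registers and atomic snapshot objects over finite domains.
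\item Types closed under concatenation. Take $\eta_i=a_1\ldots a_i$. Examples are semaphores initialized
to zero, lossy FIFO queues, and stacks with push and pop but no emptiness test.
\end{itemize}
Thus reachability is decidable for arbitrarily many two-way machines that share several unbounded stacks
at every node. By Example~\ref{ex:tests}, it becomes undecidable if the stacks can be tested for
emptiness or are replaced by FIFO queues.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:zero}(b)]
Let $L$ be accepted by an NFA with $s$ states, and consider the following condition.
\begin{enumerate}
\item[$(*)$] For every $a_1\ldots a_p\in L$ there is a word $v_1\ldots v_p\in L$ in which each
$v_i\in\{a_1,\ldots,a_i\}^*$ contains at least $s$ occurrences of $a_i$.
\end{enumerate}
A type without a quorum test has no election. We show that the absence of elections implies $(*)$, and
that $(*)$ implies pumpability. By Proposition~\ref{prop:pump}, all four conditions are then equivalent.

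Suppose that $L$ has no election, and let $a_1\ldots a_p\in L$ with $p\geq 1$. Perform these letters on
one cell $c$, with a barrier on a fresh register $f_i$ between $a_i$ and $a_{i+1}$. This legal word has a
crowd history with at least $s$ complete copies. The first writes to $f_1,\ldots,f_{p-1}$ occur in this
order, and cut the sequence of letters performed on $c$ into factors $v_1,\ldots,v_p$. No copy performs
its $(i+1)$-st letter before the first write to $f_i$, so $v_i\in\{a_1,\ldots,a_i\}^*$. Each complete copy
performs its $i$-th letter within $v_i$. This proves $(*)$.

Assume $(*)$, and fix an accepting run of the NFA on $v_1\ldots v_p$. Consider its state at the start of
$v_i$ and its states after the first $s$ occurrences of $a_i$ in $v_i$. Two of these $s+1$ states coincide.
So $v_i=\xi_i\eta_i\zeta_i$, where $\eta_i$ labels a cycle and contains $a_i$. Hence $L$ is pumpable.

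To find a violation of $(*)$, guess $a_1a_2\ldots$ letter by letter. Store the set of letters seen so far,
the set $P$ of states reached by $a_1\ldots a_i$, and the set $P'$ of states reached by words
$v_1\ldots v_i$ with factors as in $(*)$. Updating $P'$ is a reachability computation in the product of the
NFA with a counter that stops at $s$. Condition $(*)$ fails iff, for some guess, $P$ contains an accepting
state and $P'$ does not. This takes non-deterministic polynomial space, and hence polynomial space.
\end{proof}

\subsection{A type for which the reversal is necessary}

\begin{proof}[Proof of Theorem~\ref{thm:zero}(c)]
Let $L=a^*b^*\cup\{a^ib^jc^k\mid i\leq j\}$. This is a type, and $(a,bc)$ is a quorum test with $\theta=1$.
A series-parallel graph is acyclic and its source has no incoming edge. So a machine that makes no reversal
moves only forward, and visits each node at most once.

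For $I,J\subseteq Q$, write $I\leadsto J$ if finitely many machines that start in states of $I$, at a single
node with fresh memory, can use action steps to occupy all states of $J$ simultaneously. This relation
reduces to Petri net reachability, which is decidable~\cite{Mayr}. The net counts the machines in each state.
Its finite control stores the registers and the phase of each object, which is $a$, $b$ or $c$. Each object
also has a counter, which $a$ increments and which $b$ may either decrement or leave unchanged. At the end,
all states of $J$ must be occupied, and every object in phase $c$ must have counter value $0$.

Suppose that a set $J_n\subseteq Q$ is given for each node $n$ of a series-parallel graph. Put
$I_{n_b}=\{q^0\}$. For $n\neq n_b$, let $I_n$ contain the states in which $n$ is entered by a forward move
from a place $(n',q')$ with $q'\in J_{n'}$. We claim that a run without reversals reaches $F$ iff the sets can
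be chosen so that $I_n\leadsto J_n$ for all $n$, and $F$ is true when each atom is read as ``some $J_n$
contains all states that occur in $S$''.

Given a run, let $J_n$ be the set of states in which machines leave $n$ or end the run at $n$. The action steps
at $n$ show that $I_n\leadsto J_n$, and every atom that holds at the end of the run remains true.

Conversely, process the nodes in topological order. We maintain a run that performs actions only at processed
nodes and ends with a machine in every place $(n,q)$ such that $n$ is processed and $q\in J_n$. Repeating every
step $T$ times, with $T$ times as many machines, preserves legality for both $L$ and $\Reg$. We may therefore
assume that each of these places holds as many machines as we wish. Leave one machine in each, send the
required machines to the next node $n$, and perform there the actions that witness $I_n\leadsto J_n$. When all
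nodes are processed, one more repetition supplies the multiplicities required by $F$.

The condition in the claim can be expressed effectively in monadic second-order logic, and satisfiability of
such a sentence over the graphs of an HR grammar is decidable~\cite{CE}.
\end{proof}

\section{Conclusion}

We classified the reachability problem for arbitrarily many identical finite-state machines on HR graph
families, with read/write registers and objects of an arbitrary fixed type at the nodes. The problem is
EXPTIME-complete if the type has no quorum test, and is otherwise undecidable with one reversal on paths.
The decidable types are exactly those with the copycat property. For finite-state types the criterion is
effective, and it is the same for every reversal bound, including zero.

Several directions remain open. Our proofs use registers for barriers and polls, so they do not classify
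memories that consist of objects of the given type alone. Adding a distinguished reversal-bounded leader would
change the boundary, because the operations of the leader cannot be copied. Finally, for infinite-state types
that have a quorum test but no election, Theorem~\ref{thm:zero}(c) shows that reachability without reversals
can be decidable on series-parallel graphs, and it would be interesting to determine exactly when it is.

\end{document}
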